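\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\am}{\operatorname{am}}
\def\pf{\noindent\emph{Proof: }}
\def\QED{\hfill$\square$\medskip}

\title{A classification of analytic Archimedean copulas\\ with closed-form densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood inference favors copulas with closed-form densities, and such copulas have so far been found one at a time. In this paper, we determine all Archimedean copulas whose density is elementary in the sense of Liouville, assuming that the generator is real-analytic where it is positive. In any dimension, the density is elementary if and only if the generator is a composition of one-variable algebraic functions, exponentials and logarithms, applied either to its argument or to a Weierstrass elliptic function. The elliptic case occurs in every finite dimension, but never for a completely monotone generator. The main step extends Weierstrass's classification of algebraic addition theorems to explicit elementary addition formulas. As applications to full-range tail dependence, we find exactly when the ACIG copula has an elementary density and when the PPPP copula has a piecewise elementary one. We also show that the GGEE density is not elementary when the sum of its two parameters is irrational.
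\end{abstract}

\section{Introduction}
A copula family has full-range tail dependence if it covers asymptotic dependence and every degree of asymptotic independence down to that of the independence copula. The GGEE copula \cite{Hua17} and the PPPP copula \cite{SuHua} do so in both tails, but their densities are computed by inverting a marginal distribution numerically. Hua \cite{Hua26} recently obtained a full-range family with a closed-form density, the Archimedean FRA1 copula. Its generator is a long composition of maps that can each be inverted explicitly. The family is named ``type I'' in anticipation of other types, which raises the question of what other types there can be.

The density of a bivariate Archimedean copula with generator $\psi$ and $\phi=\psi^{-1}$ is
\[
c(u,v)=\frac{\psi''(\phi(u)+\phi(v))}{\psi'(\phi(u))\,\psi'(\phi(v))}.
\]
It has a closed form if both $\psi$ and $\phi$ do. The converse is not clear, because the two functions can cancel. Indeed, we shall see a copula with an elementary density for which neither is elementary. A classification has to account for every possible cancellation, however complicated the final formula is.

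Since $C(\psi(s),\psi(t))=\psi(s+t)$, a formula for the copula is an addition formula for $\psi$. In the literature, algebraic addition theorems were classified by Weierstrass; see Koebe \cite{Koebe}, who also treats three different functions. Beloshapka \cite{Bel} recently described the algebraic and the globally meromorphic associative functions. These results do not apply to the Gumbel copula, let alone to FRA1. In one variable, Ritt \cite{Ritt25} found all elementary functions with an elementary inverse, but his theorem presupposes that $\psi$ and $\phi$ are elementary. We know of no earlier classification of elementary addition formulas.

We give that classification and use it to answer the question. For analytic generators, the findings are as follows.
\begin{enumerate}
\item (Equivalence) If one of the density, the $h$-function and the cumulative distribution function (CDF) is elementary, then all three are.
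\item (Classification) This happens exactly when $\psi=\chi$ or $\psi=\chi\circ\wp$. Here $\chi$ is a composition of algebraic functions, exponentials and logarithms, and $\wp$ is a Weierstrass function.
\item (Frailty models) If $\psi$ is completely monotone, then only $\psi=\chi$ occurs. The compositional design of FRA1 is therefore the only one available.
\item (Sharpness) The case $\psi=\chi\circ\wp$ occurs in every finite dimension.
\end{enumerate}

The proofs use the differential forms of Ax \cite{Ax} and Rosenlicht \cite{Ros}, and an analysis of first integrals in the manner of Prelle and Singer \cite{PS}. They also use the principle that an implicitly elementary integral is elementary. That principle is due to Ritt \cite{Ritt48} and Risch \cite{Risch76}, and was much extended by Jaoui and Kirby \cite{JK}. Our lemmas are versions of these known tools. The new arguments are the proofs of Theorems~\ref{thm:copula} and~\ref{thm:add}.

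The paper is organized as follows. Sections~\ref{sec:elem} and~\ref{sec:arch} fix the terminology. Section~\ref{sec:main} states the classification, Section~\ref{sec:ell} presents elliptic examples, and Section~\ref{sec:fr} treats the earlier full-range copulas. Section~\ref{sec:end} concludes. The proofs are in the Appendix.

\subsection{Closed forms}\label{sec:elem}
Let $k\supset\CC$ be a field of meromorphic functions on a complex domain. A \emph{tower} over $k$ is a field of meromorphic functions obtained from $k$ by finitely many adjunctions. Each adjoined function is algebraic over the preceding field, or is the exponential or a logarithm of one of its elements. A function is \emph{elementary over $k$} if, on some subdomain, it lies in a tower over $k$. It is \emph{elementary in} $x_1,\dots,x_n$ if it is elementary over $\CC(x_1,\dots,x_n)$. A real-analytic function is \emph{elementary} if, near some point, it is elementary in its arguments.

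This is Liouville's notion, and it is what we mean by closed form. It admits arbitrary powers, trigonometric and hyperbolic functions and their inverses, and roots of polynomials of any degree.

A \emph{chain} is a nonconstant function that is locally of the form $\chi_n\circ\dots\circ\chi_1$, where each $\chi_j$ is an algebraic function of one variable, the exponential, or a logarithm. The inverse of a chain is a chain. The Clayton, Gumbel, Frank, Joe, BB1 and FRA1 generators are chains. The elementary function $(1+t)e^{-t}$ is not (Lemma~\ref{lem:test}).

\subsection{Archimedean copulas}\label{sec:arch}
Let $\psi:[0,\infty)\to[0,1]$ be continuous and convex, with $\psi(0)=1$ and $\psi(\infty)=0$. Put $t_*=\sup\{t:\psi(t)>0\}$, and let $\phi$ be the inverse of $\psi$ on $[0,t_*)$. Then
\begin{equation}\label{eq:C}
C(u_1,\dots,u_d)=\psi(\phi(u_1)+\dots+\phi(u_d))
\end{equation}
is a copula if and only if $\psi$ is $d$-monotone \cite{MN}. We call $\psi$ \emph{analytic} if it is real-analytic on $(0,t_*)$. We then consider, on the set where $C>0$, the $h$-function $\partial C/\partial u_d$ and the density
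\begin{equation}\label{eq:c}
c(u_1,\dots,u_d)=\frac{\psi^{(d)}(t_1+\dots+t_d)}{\psi'(t_1)\cdots\psi'(t_d)},\qquad t_j=\phi(u_j).
\end{equation}
A generator is valid in every dimension if and only if it is completely monotone, that is, the Laplace transform of a positive random variable. Every such generator is analytic.

\section{The classification}\label{sec:main}

\subsection{Archimedean copulas with elementary densities}

\begin{thm}\label{thm:copula}
Let $d\ge2$, and let $C$ be a $d$-dimensional Archimedean copula with analytic generator $\psi$. The following are equivalent:
\begin{enumerate}
\item[(a)] the density is elementary;
\item[(b)] the $h$-function is elementary;
\item[(c)] the CDF is elementary;
\item[(d)] locally, $\psi=\chi$ or $\psi=\chi\circ\wp$, where $\chi$ is a chain and $\wp$ is the Weierstrass function of a lattice in $\CC$.
\end{enumerate}
If $\psi=\chi\circ\wp$, then neither $\psi$ nor $\phi$ is elementary, and $\psi$ is not completely monotone.
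\end{thm}

The proof is given in Appendix~\ref{app:copula}.

\begin{rmk}\rm
For a frailty model, the theorem says that the copula density is elementary if and only if the Laplace transform of the frailty and its inverse are both elementary. Compounding frailties composes their Laplace exponents, and so preserves chains. Mixing or adding frailties adds or multiplies the generators, which in general does not.
\end{rmk}

\subsection{Elementary addition formulas}
The core of Theorem~\ref{thm:copula} is a statement with no reference to probability.

\begin{thm}\label{thm:add}
Let $f_1,f_2,f_3$ be nonconstant holomorphic functions on discs centered at $s_0$, $t_0$ and $s_0+t_0$. Then $f_3(s+t)$ is elementary in $f_1(s),f_2(t)$ if and only if there is a function $w$, either the identity or a Weierstrass function, such that
\[
w \text{ is elementary in } f_1,\qquad w\text{ is elementary in } f_2,\qquad f_3\text{ is elementary in } w.
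\]
In particular, a nonconstant function $f$, holomorphic near $0$, satisfies $f(s+t)=E(f(s),f(t))$ with $E$ elementary if and only if $f$ is a chain or a chain applied to a Weierstrass function.
\end{thm}

The proof is given in Appendix~\ref{app:add}. Weierstrass's list consists of the algebraic functions of $t$, of $e^{\lambda t}$ and of $\wp(t)$. Thus exponentials and logarithms, nested to any depth, produce no group law beyond the classical ones. They only allow a change of coordinate by a chain.

\section{Elliptic generators}\label{sec:ell}
For $0<k<1$, let $\Delta(a)=(1-k^2\sin^2a)^{1/2}$. Jacobi's amplitude $\am$ is the inverse of the map $a\mapsto\int_0^a dr/\Delta(r)$.

\begin{prop}\label{prop:ell}
For each $d\ge2$ and all sufficiently small $k>0$, the function $\psi_k(t)=\exp\{-\am(t)\}$ generates a $d$-dimensional copula. For $d=2$, this holds exactly when $k^2\le2(\sqrt2-1)$. The CDF and density are elementary, but $\psi_k$ and $\psi_k^{-1}$ are not.
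\end{prop}

The proof is given in Appendix~\ref{app:more}. With $a=-\log u$ and $b=-\log v$, Legendre's addition formula gives
\[
C(u,v)=\exp\{-\arctan(\Delta(b)\tan a)-\arctan(\Delta(a)\tan b)\},
\]
where the arctangents are continued continuously from the value $0$ at $a=b=0$.

\section{Closed-form status of full-range copulas}\label{sec:fr}
The motivation for \cite{Hua26} was that no closed form was known for the earlier full-range copulas. We show that, for almost all parameter values, the following three have none. All parameters are positive, and all the random variables used are independent.
\begin{itemize}
\item The ACIG copula \cite{HuaJoe}, which is full-range in the upper tail, is Archimedean with an inverse gamma frailty. Its generator is $2t^{\alpha/2}K_\alpha(2\sqrt t)/\Gamma(\alpha)$.
\item The PPPP copula is, up to reflection, that of $(R+W_1,R+W_2)$. The density of $R$ is proportional to $\min(e^{-\alpha r},e^{\beta r})$, and that of $W_j$ to $\min(e^{-ar},e^{br})$.
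\item The GGEE copula is, up to reflection, that of $(RW_1,RW_2)$. Here $R$ is a ratio of gamma variables with shapes $\alpha$ and $\beta$, and each $W_j$ is a ratio of standard exponential variables.
\end{itemize}
The PPPP density is analytic on six pieces, cut out by $x=0$, $y=0$ and $x=y$ on the original scale.

\begin{prop}\label{prop:fr}\leavevmode
\begin{enumerate}
\item[(a)] The ACIG density is elementary if and only if $\alpha=1/2$, which gives a Gumbel copula.
\item[(b)] The PPPP density is elementary on every piece if and only if both $\alpha/a$ and $\beta/b$ belong to $\QQ\setminus\{1\}$.
\item[(c)] The GGEE density is not elementary if $\alpha+\beta$ is irrational.
\end{enumerate}
\end{prop}

The proof is given in Appendix~\ref{app:more}, and Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Parameter values with an elementary density.}\label{tab}
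\begin{tabular}{ll}
\toprule
Copula & Elementary density\\
\midrule
FRA1 & always, and the generator is a chain \cite{Hua26}\\
$\psi_k$ of Section~\ref{sec:ell} & always, although the generator is not elementary\\
ACIG & exactly when $\alpha=1/2$\\
PPPP (piecewise) & exactly when $\alpha/a,\ \beta/b\in\QQ\setminus\{1\}$\\
GGEE & only if $\alpha+\beta\in\QQ$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:end}
Any further type of full-range Archimedean copula with a completely monotone generator and an elementary density must have a chain as its generator. A search for such copulas can therefore be confined to chains, where it remains to check complete monotonicity and the tails. In a fixed dimension, the only other analytic candidates are elliptic.

Our notion of closed form excludes special functions such as the incomplete beta function. Theorem~\ref{thm:copula} also excludes generators that are pieced together in $t$. It does not restrict how a family depends on its parameters, so it covers families that are pieced together in the parameters, as FRA1 is. For the GGEE copula, we have obtained only a necessary condition.

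\appendix

\section{Proof of Theorem \ref{thm:add}}\label{app:add}
All fields contain $\CC$. In each argument we may shrink the domain finitely many times, to choose branches or to avoid a countable or nowhere dense set. This can be done inside any prescribed open set, and it does not affect algebraic relations. We write $M$ for the field of all meromorphic functions on the current domain, and $\mathcal O$ for the holomorphic ones. We use the following known results.

\begin{enumerate}
\item[(S1)] If $k$ is stable under a partial derivative, then so is every tower over $k$, and so is the algebraic closure of $k$ in $M$. Being elementary is transitive.
\item[(S2)] If finitely many functions are elementary in $x,y$, then fixing $y$ gives functions elementary in $x$, for all $y$ in a nonempty open set. Indeed, the tower specializes near any point where its generators are holomorphic and the denominators and leading coefficients in its defining relations do not vanish. Here $x$ and $y$ may be vectors.
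\item[(S3)] Let $f,g$ be meromorphic on a domain in $\CC$, with $f$ nonconstant. If $g$ is elementary in $f$ on one subdomain, then it is so near every point outside a countable set. This holds because the generators of a tower continue analytically along all paths that avoid a countable set (\cite[Chapter I]{Ritt48}, \cite[Chapter 5]{Kho}).
\item[(S4)] An elementary function of one variable with an elementary inverse is a chain \cite{Ritt25,Risch79}.
\item[(S5)] If $p$ is nonconstant and holomorphic near $0$, and $p(s),p(t),p(s+t)$ are algebraically dependent over $\CC$, then $p(t)$ is algebraic over $\CC(t)$, some $\CC(e^{\lambda t})$, or some $\CC(\wp(t))$ \cite{Koebe}. Also, $\wp(s+t)$ is algebraic over $\CC(\wp(s),\wp(t))$, and $\wp(t+c)$ is algebraic over $\CC(\wp(t))$ for every constant $c$.
\item[(S6)] Let $\Omega_{F/k}$ be the space of K\"ahler differentials of a field extension $F/k$. Elements of $F$ are algebraically independent over $k$ if and only if their differentials are linearly independent over $F$. Hence $M\otimes_F\Omega_{F/k}$ embeds in $\Omega_{M/k}$ for $F\subset M$. A derivation $\partial$ of $M$ with $\partial k\subset k$ acts on $\Omega_{M/k}$ by $L_\partial(a\,db)=(\partial a)\,db+a\,d(\partial b)$ \cite{Ros}.
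\end{enumerate}

In this section, $d$ is the K\"ahler differential. For $a\in\mathcal O$, put
\[
\omega(a)=da-\frac{d(e^a)}{e^a}.
\]
The map $\omega$ is $\QQ$-linear and vanishes on constants. Since $L_\partial(db/b)=d(\partial b/b)$, we have $L_\partial\omega(a)=0$ for each partial derivative $\partial$. The natural map from $\Omega_{M/\CC}$ to ordinary meromorphic one-forms, which we call \emph{evaluation}, sends $\omega(a)$ to $0$. For $V\subset\mathcal O$, we write $M\omega(V)$ for the $M$-span of $\omega(V)$.

\begin{lemma}\label{lem:res}
Let $k\subset M$, and let $c_1,\dots,c_n\in\CC$ be linearly independent over $\QQ$. Suppose that
\[
da+\sum_j c_j\frac{db_j}{b_j}=\eta\quad\text{in }\Omega_{M/k},
\]
where either $\eta=0$, or $\eta=dX/Y$ with $Y^2=4X^3-g_2X-g_3$ a nonsingular cubic over $\CC$. Then $a$, the $b_j$, and in the second case $X$, are algebraic over $k$.
\end{lemma}

\pf Let $F$ be generated over $k$ by the functions in the statement. By (S6), the identity holds in $\Omega_{F/k}$. Suppose that one of $a,b_j,X$, say $\xi$, is transcendental over $k$. Extend it to a transcendence basis $\xi,\xi_2,\dots,\xi_r$ of $F/k$, and let $k'$ be an algebraic closure of $k(\xi_2,\dots,\xi_r)$. Then $Fk'$ is the function field of a smooth projective curve over $k'$. On this curve the identity still holds, and $\eta$ has no poles.

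Taking residues gives $\sum_jc_j\operatorname{ord}(b_j)=0$ at every point. Hence each $b_j$ has no zeros or poles, and lies in $k'$. Then $da$ has no poles, so $a\in k'$. Finally $\eta=0$, so in the second case $X\in k'$. This contradicts $\xi\notin k'$. \QED

\begin{lemma}\label{lem:inj}
The map $M\otimes_\QQ(\mathcal O/\CC)\to\Omega_{M/\CC}$ given by $m\otimes a\mapsto m\,\omega(a)$ is injective. Consequently, for $\QQ$-subspaces $V,W\subset\mathcal O$ containing $\CC$,
\[
M\omega(V)\cap M\omega(W)=M\omega(V\cap W).
\]
\end{lemma}

\pf An element of $\CC\otimes_\QQ(\mathcal O/\CC)$ can be written as $\sum c_j\otimes a_j$ with the $c_j$ independent over $\QQ$. If $\sum c_j\omega(a_j)=0$, then every $e^{a_j}$ is constant by Lemma~\ref{lem:res}. So the map is injective on $\CC\otimes_\QQ(\mathcal O/\CC)$.

It remains to show that forms $\omega(a_j)$ that are independent over $\CC$ are independent over $M$. Otherwise, take a shortest relation $\sum m_j\omega(a_j)=0$ with one coefficient equal to $1$. Applying $L_\partial$ gives a shorter relation, so $\partial m_j=0$ for every partial derivative. The $m_j$ are then constants, a contradiction. \QED

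For a field $F$ of functions, let $V(F)\subset F$ be the $\QQ$-span of $\{a:\ a,e^a\in F\}$. Call a field $F$ of functions of one variable \emph{closed} if $\Omega_{F/\CC}$ has dimension one modulo the $F$-span of $\omega(V(F))$. This property is invariant under a change of the variable. Evaluation shows that the quotient is spanned by $dp$ for any nonconstant $p\in F$, and that
\begin{equation}\label{eq:closed}
\frac{dq}{q'}-\frac{dp}{p'}\in M\omega(V(F))\qquad\text{for all nonconstant }p,q\in F.
\end{equation}
Two facts follow directly from the definition. A tower over a closed field is closed; in particular, so is a tower over $\CC(x)$ with $x$ nonconstant. Also, the compositum of two closed fields that share a nonconstant element is closed.

The next lemma is the form of the Ritt--Risch principle that we need; compare \cite[Theorems A and B]{JK}.

\begin{lemma}\label{lem:risch}
Let $k$ be a field of functions of one variable that is stable under differentiation. Let $F$ be a closed field containing a nonconstant element of $k$.
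\begin{enumerate}
\item[(a)] If $p\in F$ and $p'\in k$, then $p=b_0+\sum c_j\log b_j$, with $c_j\in\CC$ and all $b_j$ algebraic over $k$.
\item[(b)] If $p\in F$ and $p'/p\in k$, then $p$ is elementary over $k$.
\item[(c)] If $F$ contains a Weierstrass function $\wp$, then $\wp$ is algebraic over $k$.
\end{enumerate}
\end{lemma}

\pf Work in $\Omega_{M/k}$. Let $\eta=dp$ in (a), and $\eta=d\wp/\wp'$ in (c). In both cases $L_\partial\eta=0$; in (c) this follows from $d(\wp')=(\wp''/\wp')\,d\wp$.

The differential of the shared nonconstant element vanishes in $\Omega_{M/k}$. By \eqref{eq:closed}, therefore, $\eta=\sum m_j\omega(a_j)$, and we may take the $\omega(a_j)$ independent over $M$. Applying $L_\partial$ shows that the $m_j$ are constants. After regrouping, $\eta=\sum c_j\omega(a_j)$ with the $c_j$ independent over $\QQ$. With $a=\sum c_ja_j$ and $b_j=e^{a_j}$, this reads
\[
\eta=da-\sum c_j\,db_j/b_j.
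\]
Lemma~\ref{lem:res} now gives (c), and it gives (a) with $b_0=p-a$. For (b), apply (a) to $\log p$ in the closed field $F(\log p)$. \QED

We now work on a product of discs with coordinates $(s,t)$. Put $\sigma=s+t$ and $D=\partial_s-\partial_t$. The kernel of $D$ consists of the functions of $\sigma$.

\begin{lemma}\label{lem:step}
Let $K\subset M$ be stable under $\partial_s,\partial_t$ and algebraically closed in $M$. Let $\vartheta\in M\setminus K$ be the exponential or a logarithm of an element of $K$. Let $K^+$ be the algebraic closure of $K(\vartheta)$ in $M$, and let $P,P^+$ be the kernels of $D$ on $K,K^+$. If $P^+\ne P$, then there is $p\in P^+\setminus P$ such that $p'\in P$ or $p'/p\in P$, and $P^+$ is algebraic over $P(p)$.
\end{lemma}

\pf If an element of $\ker D$ is algebraic over a $D$-stable field, then the coefficients of its minimal polynomial lie in $\ker D$. Hence some $R\in K(\vartheta)\setminus K$ satisfies $DR=0$. Write $R=rN_1/N_2$, with $r\in K$ and with $N_1,N_2\in K[\vartheta]$ monic and coprime. Since $D$ preserves $K[\vartheta]$, the equation $DR=0$ implies that $N_i$ divides $DN_i$.

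If $\vartheta$ is a logarithm, then $\deg DN_i<\deg N_i$, so $DN_i=0$. One of the $N_i$ has the form $\vartheta^m+b\vartheta^{m-1}+\cdots$ with $m\ge1$. Then $p=m\vartheta+b$ satisfies $Dp=0$ and $p'=\partial_sp\in K$.

If $\vartheta$ is an exponential, then $DN_i=m_i(D\vartheta/\vartheta)N_i$, where $m_i=\deg N_i$. If some $N_i$ has a nonzero term $b\vartheta^j$ with $j<m_i$, take $p=b\vartheta^{j-m_i}$. Otherwise take $p=R=r\vartheta^{m_1-m_2}$. In both cases $Dp=0$ and $p'/p\in K$.

Thus $p\notin K$, and $p'$ or $p'/p$ lies in $K\cap\ker D=P$. Moreover, $K^+$ is algebraic over $K(p)$. If $rN_1/N_2\in K(p)$ is written as above and lies in $\ker D$, then the degree argument gives $DN_1=DN_2=0$, and hence $Dr=0$. So $K(p)\cap\ker D=P(p)$. By the first sentence of the proof, $P^+$ is algebraic over $P(p)$. \QED

\noindent\emph{Proof of Theorem~\ref{thm:add}:} Sufficiency follows from (S3) and (S5). The last sentence of the theorem follows from the first by (S3) and (S4). We prove necessity. Write $x=f_1(s)$, $y=f_2(t)$ and $z=f_3(\sigma)$. By (S3) and (S5), the conclusion is unaffected by shrinking the discs or translating $s$ and $t$.

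\medskip\noindent\underline{Part I: Reduction to an algebraic problem.}
The ratio $z_x/z_y=f_2'(t)/f_1'(s)$ is elementary in $x,y$. By (S2), there are towers $A$ over $\CC(x)$ and $B$ over $\CC(y)$ with $f_1'\in A$ and $f_2'\in B$. We speak of the \emph{linear case} if $s$ is elementary in $x$ and $t$ is elementary in $y$. By (S2), this holds whenever $\sigma$ is elementary in $x,y$. In the linear case we also arrange that $s\in A$ and $t\in B$.

Since $\partial_s=f_1'\partial_x$ and $\partial_t=f_2'\partial_y$, the fields $A$ and $B$ are stable under $\partial_s$ and $\partial_t$. Let $K_0$ be the algebraic closure of the compositum $AB$ in $M$. As $z$ is elementary over $AB$, there are fields $K_0\subset\dots\subset K_n$ with $z\in K_n$, each obtained from the previous one as in Lemma~\ref{lem:step}. Put $P_i=K_i\cap\ker D$, so that $z\in P_n$. By (S2), finitely many elements of $P_n$ are elementary in $f_1(\sigma-t_1)$ for a suitable constant $t_1$. Hence
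\begin{equation}\label{eq:fin}
\text{any finitely many elements of $P_n$ lie in a closed field of functions of $\sigma$.}
\end{equation}

Suppose that $P_0=\CC$. At the first $i$ with $P_i\neq\CC$, Lemma~\ref{lem:step} gives a nonconstant $p\in P_i$ for which $p'$ or $p'/p$ is constant. Then $\sigma$ is elementary in $x,y$. So we are in the linear case and $\sigma\in P_0$, a contradiction. Thus $P_0\ne\CC$.

Lemma~\ref{lem:step}, \eqref{eq:fin}, and Lemma~\ref{lem:risch}(a),(b) with $k=P_{i-1}$ now show that every element of $P_i$ is elementary over $P_{i-1}$. Therefore
\begin{equation}\label{eq:desc}
z\text{ is elementary over }P_0 .
\end{equation}
It remains to identify $P_0$.

\medskip\noindent\underline{Part II: A comparison of forms.}
Let $A^*\supset A$ be a closed field of functions of $s$, and let $\Gamma$ be a closed field of functions of $\sigma$. Let $p,q\in\Gamma$ be nonconstant and algebraic over $A^*B$. Consider
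\[
\varepsilon=\frac{dq}{q'}-\frac{dp}{p'}\in\Omega_{M/\CC}.
\]
By \eqref{eq:closed}, $\varepsilon\in M\omega(V(\Gamma))$. On the other hand, $dp$ and $dq$ are combinations of differentials of elements of $A^*$ and $B$. Both fields are closed, so for some $m_1,m_2\in M$,
\[
\varepsilon\equiv m_1\,dx+m_2\,dy\pmod{M\omega(V(A^*)+V(B))}.
\]
Evaluation sends $\varepsilon$ to zero, so $m_1=m_2=0$. Lemma~\ref{lem:inj} gives
\[
\varepsilon\in M\omega\bigl(V(\Gamma)\cap(V(A^*)+V(B))\bigr).
\]
An element of this intersection has the form $a_3(s+t)=a_1(s)+a_2(t)$, with $a_1\in A^*$ and $a_2\in B$. Differentiation shows that $a_1',a_2',a_3'$ all equal one constant $\lambda$. If $\lambda\ne0$, then $t\in B$ and $s\in A^*$. In that event $s$ is elementary in $x$, by Lemma~\ref{lem:risch}(a) with $k=A$ and $F=A^*$, and so we are in the linear case. We have proved:
\begin{enumerate}
\item[(i)] $\varepsilon$ is an $M$-linear combination of forms $\omega(\lambda\sigma)$ with $\lambda\in\CC$;
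\item[(ii)] outside the linear case, $\varepsilon=0$, so that $p$ and $q$ are algebraically dependent over $\CC$.
\end{enumerate}

\noindent\underline{Part III: The linear case.}
Let $q\in P_0$ be nonconstant. Apply (i) with $p=\sigma$, $A^*=A$, and $\Gamma$ from \eqref{eq:fin}. By (S6), $q$ is algebraic over a field $\CC(\sigma,e^{\lambda_1\sigma},\dots,e^{\lambda_r\sigma})$. By \eqref{eq:desc}, $z$ is elementary in $\sigma$. The conclusion holds with $w$ the identity.

\medskip\noindent\underline{Part IV: The remaining case.}
Fix a nonconstant $p\in P_0$. By (ii) and \eqref{eq:fin}, $P_0$ is algebraic over $\CC(p)$. We show that $p$ has an algebraic addition theorem.

The function $p(s+t)$ satisfies a polynomial equation whose coefficients are finite sums of products $a(s)b(t)$, with $a\in A$ and $b\in B$. Move the origin to a point where all these functions are holomorphic and the leading coefficient is nonzero. Setting $t=c$ shows that $p(s+c)$ is algebraic over $A$ for every small $c\in\CC$, including $c=0$.

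Fix such a $c$, and let $A_c=\{a(s+c):a\in A\}$. Then $p(s+c)$ is algebraic over both $A$ and $A_c$. Hence $A^*=AA_c(p(s+c))$ is a compositum of two closed fields with a common nonconstant element, and is closed. Both $p(\sigma)$ and $p(\sigma+c)$ are algebraic over $A^*B$. They also lie in the closed field $\Gamma$ obtained from $A(p(s),p(s+c))$ by substituting $\sigma$ for $s$. By (ii), $p(\sigma)$ and $p(\sigma+c)$ are algebraically dependent over $\CC$.

There is therefore an $N$ such that, for uncountably many $c$, the functions $p(s)^ip(s+c)^j$ with $0\le i,j\le N$ are linearly dependent over $\CC$. Their Wronskian in $s$ is holomorphic in $(s,c)$, so it vanishes identically. Let $M_s$ and $M_t$ be the fields of functions of $s$ alone and of $t$ alone. By the Wronskian criterion, the functions $p(s)^ip(s+t)^j$ are linearly dependent over $M_t$. As $p(s)$ is transcendental over $M_t$, it follows that $p(s+t)$ is algebraic over $M_t(p(s))$. By symmetry, it is algebraic over $M_s(p(t))$.

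The fields $M_s$ and $M_t$ are algebraically independent over $\CC$. So the $M$-spans of their differentials intersect only in $0$, and
\[
dp(s+t)\in\bigl(M\,dp(s)+M\,dM_t\bigr)\cap\bigl(M\,dM_s+M\,dp(t)\bigr)=M\,dp(s)+M\,dp(t).
\]
By (S6) and (S5), $p$ is algebraic over $\CC(\sigma)$, $\CC(e^{\lambda\sigma})$ or $\CC(\wp(\sigma))$. The first two possibilities make $\sigma$ elementary in $x,y$, which is excluded.

Thus $\wp(\sigma)$ is elementary in $x,y$, and $P_0$ is algebraic over $\CC(\wp(\sigma))$. By (S2) and (S5), $\wp(s)$ is elementary in $x$, and $\wp(t)$ is elementary in $y$. By \eqref{eq:desc}, $z$ is elementary in $\wp(\sigma)$. The conclusion holds with $w=\wp$. \QED

\section{Proof of Theorem \ref{thm:copula}}\label{app:copula}
Extend $\psi$ holomorphically to a connected neighborhood of $(0,t_*)$. Assume (d), and write $\psi=\chi\circ w$, with $w$ the identity or $\wp$. By (S3), each of $\psi$ and $w$ is elementary in the other near all but countably many points. Also, $w(t_1+\dots+t_d)$ is algebraic over $\CC(w(t_1),\dots,w(t_d))$. So \eqref{eq:C} gives (c). Differentiation gives (c)$\Rightarrow$(b)$\Rightarrow$(a).

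Now assume (a). If $\psi$ is a polynomial on $(0,t_*)$, then (d) holds, so suppose it is not. Fix $u_3,\dots,u_d$ as in (S2), and put $r=t_3+\dots+t_d$, with $r=0$ if $d=2$. Let $u=\psi(s)$, $v=\psi(t)$ and $m(\sigma)=\psi^{(d)}(\sigma+r)$. Then $m$ is nonconstant, and by \eqref{eq:c} the function
\[
\gamma(u,v)=\frac{m(s+t)}{\psi'(s)\psi'(t)}
\]
is elementary in $u,v$.

\medskip\noindent\underline{Part I: $\psi'$ is elementary in $\psi$.}
The function
\[
Z:=\frac{\partial_u\partial_v\log\gamma}{\gamma}=\frac{(\log m)''(\sigma)}{m(\sigma)}
\]
is elementary in $u,v$, and it depends only on $\sigma$. If $Z$ is not constant, then $Z_v/Z_u=\psi'(s)/\psi'(t)$, and (S2) proves the claim. If $Z$ is a constant $\kappa$, it suffices to show that $s$ is elementary in $u$, because $\psi'(s)=1/\phi'(u)$.

Let $\kappa\ne0$. An antiderivative $Y$ of $m$ satisfies $Y'=\kappa Y^2/2+k_1Y+k_2$ for some constants $k_1,k_2$. Hence $m$ is a rational function of $\sigma$ or of some $e^{b\sigma}$. Since $(\log m)''\not\equiv0$, we can choose $t',t''$ as in (S2) so that $m(s+t')/m(s+t'')$ is not constant. This ratio is a constant multiple of $\gamma(u,\psi(t'))/\gamma(u,\psi(t''))$, so it is elementary in $u$. It is also rational in $s$ or in $e^{bs}$. So $s$ is elementary in $u$.

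Let $\kappa=0$. Then $m$ is a multiple of $e^{b\sigma}$ with $b\ne0$, and $u$ lies in the closed field $F=\CC(s,e^{bs})$. For fixed $v$, the derivative of $e^{bs}$ with respect to $u$ is a constant multiple of $\gamma(u,v)$, so it lies in a tower $k$ over $\CC(u)$. Lemma~\ref{lem:risch}(a), with $u$ as the variable, shows that $e^{bs}$ is elementary in $u$. Hence so is $s$.

\medskip\noindent\underline{Part II: From the density to the generator.}
By Part I, $m(\sigma)=\gamma\,\psi'(s)\psi'(t)$ is elementary in $u,v$. So are its derivatives, because $\partial_s=\psi'(s)\partial_u$.

By Part I and (S3), near all but countably many points there is a tower $F$ over $\CC(\psi)$ that contains $\psi'$. It is closed, and it contains every derivative of $\psi$. For $j=d,\dots,1$, apply Lemma~\ref{lem:risch}(a) with $p=\psi^{(j-1)}$ and $k=\CC(\psi^{(j)},\psi^{(j+1)},\dots)$. It follows that $\psi(\sigma+r)$ is elementary over $\CC(m,m',\dots)$, and hence in $u,v$.

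Theorem~\ref{thm:add} now applies with $f_1=f_2=\psi$ and $f_3=\psi(\cdot+r)$. Together with (S3) and (S5), it shows that $w$ and $\psi$ are elementary in each other on a common domain. By (S4), $\psi\circ w^{-1}$ is a chain. This proves (d).

\medskip\noindent\underline{Part III: The elliptic case.}
Let $\psi=\chi\circ\wp$. If $\psi$ or $\phi$ were elementary, then a tower over $\CC(t)$ or over $\CC(\psi)$ would contain both $t$ and $\wp$. Lemma~\ref{lem:risch}(c) with $k=\CC(t)$ would make $\wp$ an algebraic function, which it is not.

Next, $\wp$ lies in a tower over $\CC(\psi)$. Lemma~\ref{lem:risch}(c) with $k=\CC(\psi,\psi',\dots)$ gives a relation
\[
B_N\wp^N+\dots+B_0=0,\qquad B_N\not\equiv0,
\]
in which each $B_j$ is a polynomial in $\psi$ and its derivatives. Suppose that $\psi$ is completely monotone. Being a Laplace transform, $\psi$ is holomorphic on $\operatorname{Re}t>0$, and $\psi$ and each of its derivatives are bounded on $\operatorname{Re}t>1$. The relation continues to that half-plane, and forces $B_N$ to vanish at every pole of $\wp$ there.

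The zeros $\zeta_j$ of a nonzero bounded holomorphic function on this half-plane satisfy the Blaschke condition
\[
\sum_j\frac{\operatorname{Re}\zeta_j-1}{1+|\zeta_j-1|^2}<\infty.
\]
This sum diverges over the points of a lattice, a contradiction. \QED

\section{Additional proofs}\label{app:more}
\emph{Proof of Proposition~\ref{prop:ell}:} Since $\am'=\Delta\circ\am$, we have $(-1)^j\psi_k^{(j)}=Q_j(\am)\,\psi_k$, where $Q_0=1$ and $Q_{j+1}=\Delta\,(Q_j-Q_j')$. Each $Q_j(a)$ is $\pi$-periodic, is continuous in $(a,k)$, and equals $1$ at $k=0$. So $Q_0,\dots,Q_d$ are positive for small $k$, and $\psi_k$ is $d$-monotone. For $d=2$, we have $Q_1=\Delta>0$, and
\[
Q_2(a)=1-\tfrac12k^2+\tfrac12k^2(\cos2a+\sin2a)
\]
has minimum $1-k^2(1+\sqrt2)/2$. Finally, $\am=\arcsin\circ\operatorname{sn}$, where $\arcsin$ is a chain and $\operatorname{sn}$ is algebraic over a Weierstrass function. Theorem~\ref{thm:copula} gives the remaining claims. \QED

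The following test adapts the idea of Risch's proof of Ritt's theorem \cite{Risch79}. The \emph{exponents} of a tower are the functions that are exponentiated and the logarithms that are adjoined in building it.

\begin{lemma}\label{lem:test}
Let $y$ be transcendental over $\CC(x)$ and lie in a tower over $\CC(x)$. Let $V$ be the $\QQ$-span of the constants and the exponents of that tower. If $x$ is elementary in $y$, then there is a nonconstant $a\in V$ such that $a$ or $e^a$ is algebraic over $\CC(y)$. In particular, the following functions have no elementary inverse:
\begin{enumerate}
\item[(i)] $P(x)e^{bx}$, where $P$ is a nonconstant polynomial and $b\ne0$;
\item[(ii)] $A_1e^{\beta x}+A_2e^{bx}$, where $A_1A_2\ne0$ and $\beta/b$ is irrational.
\end{enumerate}
\end{lemma}

\pf Let $a_1,\dots,a_n$ be the exponents, in order, of a tower over $\CC(y)$ containing $x$. Let $W_i$ be the $\QQ$-span of the constants and $a_1,\dots,a_i$. For a tower, \eqref{eq:closed} holds with only the exponents of that tower, and it extends to elements algebraic over the tower. So the nonzero form $dx-dy/y'$ lies in $M\omega(V)\cap M\omega(W_n)$.

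By Lemma~\ref{lem:inj}, there is a least $i$ for which $V\cap W_i$ contains a nonconstant $a$. One of $a$ and $e^a$, say $\xi$, is algebraic over the part of the second tower that precedes the $i$th exponential or logarithmic step. It is also algebraic over the first tower. Hence
\[
d\xi/\xi'-dy/y'\in M\omega(V\cap W_{i-1})=0,
\]
and $\xi$ is algebraic over $\CC(y)$.

In (i), $x$ and $e^{bx}$ are algebraically independent, and $y$ involves both. So neither is algebraic over $\CC(y)$. In (ii), $x$, $X=e^{\beta x}$ and $Y=e^{bx}$ are algebraically independent. Neither $x$ nor a monomial $X^{r_1}Y^{r_2}$ with $(r_1,r_2)\in\QQ^2\setminus\{0\}$ is algebraic over $\CC(A_1X+A_2Y)$, as their differentials are not proportional to $A_1dX+A_2dY$. \QED

\noindent\emph{Proof of Proposition~\ref{prop:fr}:} (a) By Theorem~\ref{thm:copula}, the density is elementary exactly when the generator is a chain. By Liouville's theorem on Bessel's equation \cite[Chapter VI]{Ritt48}, $K_\alpha$ is elementary only if $\alpha=n+1/2$ for an integer $n$. The generator is then $P_n(x)e^{-x}$, with $x=2\sqrt t$ and $\deg P_n=n$. By Lemma~\ref{lem:test}(i), this is a chain exactly when $n=0$.

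\medskip
(b) Let $f$ be the joint density, and let $u,v$ be the marginal CDFs at $x,y$. For $x<0<y$, integrating over $R$ shows that $f(x,y)$ is proportional to $e^{bx-ay}[I(x)+J(y)]$, where
\[
I(x)=\frac{e^{\mu x}}{\beta+2a}+\int_x^0e^{\mu r}dr,\qquad
J(y)=\frac{e^{-\nu y}}{\alpha+2b}+\int_0^ye^{-\nu r}dr,
\]
with $\mu=\beta+a-b$ and $\nu=\alpha+b-a$. The derivatives
\[
I'(x)=-\frac{a+b}{\beta+2a}\,e^{\mu x},\qquad J'(y)=\frac{a+b}{\alpha+2b}\,e^{-\nu y}
\]
do not vanish. For $v_1\ne v_2$, the ratio $c(u,v_1)/c(u,v_2)$ is therefore a nonconstant M\"obius function of $I(x)$. If $c$ is elementary on this piece, then by (S2) $I(x)$, and hence $x$, is elementary in $u$.

For $x<0$ and $\beta\ne b$, the marginal density is proportional to
\[
\frac{\alpha+\beta}{\alpha+b}\,e^{bx}-\frac{a+b}{\beta+a}\,e^{\beta x}.
\]
So $u=A_1e^{\beta x}+A_2e^{bx}$ with $A_1A_2\ne0$. For $\beta=b$, we have instead $u=(A_1+A_2x)e^{bx}$ with $A_2\ne0$. Lemma~\ref{lem:test} gives $\beta/b\in\QQ\setminus\{1\}$. By reflection, $\alpha/a\in\QQ\setminus\{1\}$.

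Conversely, under these conditions $e^{bx}$ is algebraic in $u$ for $x<0$, and $e^{-ax}$ is algebraic in $u$ for $x>0$. The joint and marginal densities are piecewise elementary in $x,y$, so $c$ is elementary on every piece.

\medskip
(c) The marginal survival function is $S(x)=\mathbb E[R/(R+x)]$, where $R$ has density proportional to $r^{\alpha-1}(1+r)^{-\alpha-\beta}$. Integrating the $r$-derivative of $r^\alpha(1+r)^{1-\alpha-\beta}/(r+x)$ over $(0,\infty)$ gives
\begin{equation}\label{eq:ode}
x(1-x)S'(x)=(\alpha+\beta x)S(x)-\alpha .
\end{equation}
Put $u=S(x)$ and $v=S(y)$. By partial fractions, the joint survival function is $(xu-yv)/(x-y)$. The survival copula therefore has density
\[
\frac1{S'(x)S'(y)}\left[\frac{u+xS'(x)+v+yS'(y)}{(x-y)^2}-\frac{2(xu-yv)}{(x-y)^3}\right].
\]
Fix $y\ne1$ and substitute \eqref{eq:ode}. This gives a rational expression in $x$ and $u$ with a triple pole along $x=y$, so the expression does involve $x$. If the density is elementary, it follows from (S2) that $x$ is elementary in $u$.

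Suppose so, with $\alpha+\beta$ irrational. Then $p=x^\alpha(1-x)^{-\alpha-\beta}$ is transcendental over $\CC(x)$. Let $k=\CC(x,p)$ and $H=S/p$. By \eqref{eq:ode}, $H'=-\alpha/[x(1-x)p]\in k$. Since $x$ and $H$ lie in a tower over $\CC(u)$, Lemma~\ref{lem:risch}(a) gives
\[
H'=b_0'+\sum c_jb_j'/b_j,
\]
with all $b_j$ algebraic over $k$.

The derivation $\delta=p\,\partial/\partial p$ of $k$ commutes with differentiation in $x$, and so does its extension to algebraic elements. Applying it gives $-H'=(\delta b_0+\sum c_j\,\delta b_j/b_j)'$. Taking a trace, we find that $H'$ has an antiderivative in $k$. Expand this antiderivative as a Laurent series in $p$ over $\CC(x)$. Differentiation preserves each $\CC(x)p^j$, so $H'=(\rho/p)'$ for some $\rho\in\CC(x)$.

Hence $S=\rho+c_0p$ for a constant $c_0$. Since $S$ is analytic at $x=1$, we have $c_0=0$, and $S$ is rational. This is impossible, because $S$ is the Stieltjes transform of a measure with a positive density on $(0,\infty)$. \QED

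\end{document}
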